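# The Exact Cost of Greedy Approximation with Rectangular Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matching pursuit whose atoms are the normalized indicators of intervals, and ask how many iterations it needs to compete with the best approximation by $m$ rectangles. To come within a factor two of that error, up to a relative tolerance $1/A$, we show that $m\exp(C(\log\log A)^2)$ iterations suffice for every square integrable signal. We also show that this is sharp apart from the value of $C$, so no fixed power of $\log A$ is enough. It follows that the unmodified algorithm attains every polynomial rate of approximation by step functions with free breaks. With a simple stopping rule it also recovers such signals from noise, at the minimax rate up to a logarithm in the case of bounded variation.

## 1 Introduction

Many time series are described well by a few constant regimes separated by breaks. The breaks are unknown, the regimes are only roughly constant, and the observations are noisy. A method for such data should produce a step function nearly as good as the best one of comparable size.

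One candidate is the matching pursuit of Mallat and Zhang [12], also called the pure greedy algorithm. Rivero and Vellucci [13] proposed running it with rectangular windows, so that each iteration subtracts the mean of the residual on one interval. They showed that for a sampled signal the best window is a union of sampling cells, which makes each iteration explicit. Their experiments suggest that the method finds regimes and breaks quickly. They give no rate, and they leave its statistical properties open.

The general theory does not explain these experiments. On the convex hull of an arbitrary dictionary, the worst-case error of matching pursuit has exponent about $0.182$, while best approximation has exponent $1/2$. The upper bound is due to Sil'nichenko [14] and its sharpness to Klusowski and Siegel [8]. Optimal rates are known for nearly orthogonal dictionaries: Livshitz [10] obtains them when the cumulative coherence is below $1/3$. Comparisons with the best $m$-term error, called Lebesgue-type inequalities, are known for algorithms that refit all coefficients, under restricted isometry or unconditionality assumptions [15, 11, 5]. Rectangular windows satisfy none of these assumptions. Two of them can be arbitrarily close, and three can be linearly dependent.

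Other ways to fit step functions do have strong guarantees. These include penalized least squares [2], multiscale segmentation [7, 9] and greedy merging [1]. All of them control the number of pieces directly. Matching pursuit has no such control: each misplaced endpoint puts a new break into the residual, and later iterations must repair it.

We determine how fast these artificial breaks can multiply. Their growth is too slow to spoil any polynomial rate, but it can be faster than every power of the logarithm of the accuracy.

The results are stated in Section 1.1. Section 2 contains notation and lemmas, and Section 3 the proofs. Section 4 treats sampled data, and Section 5 gives two examples.

### 1.1 Main Results

For a bounded interval $I$ of positive length let $\phi_I=|I|^{-1/2}\mathbf 1_I$. These functions form the wavelet dictionary of [13]. For real $f\in L^2(\mathbb R)$ put
$$\|f\|_*=\max_I|\langle f,\phi_I\rangle| .$$
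A *run* of the matching pursuit starts from $R^0f=f$. At step $k$ it chooses an interval $I_k$ attaining $\lambda_k=\|R^kf\|_*$ and sets
$$R^{k+1}f=R^kf-\langle R^kf,\phi_{I_k}\rangle\phi_{I_k}.$$
All our results hold however ties are broken.

Let $\Sigma_m$ be the set of linear combinations of at most $m$ atoms, and let $\sigma_m(f)=\inf_{g\in\Sigma_m}\|f-g\|$, where $\|\cdot\|$ is the $L^2$ norm. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 1.1.** *For every $f\in L^2(\mathbb R)$, $m\ge1$ and $A\ge16$,*
$$\|R^nf\|\le2\sigma_m(f)+\frac{\|f\|}{A}\qquad\text{whenever}\quad n\ge m\exp\big(C(\log\log A)^2\big).$$

If $f\in\Sigma_m$, no new breaks appear and $O(m\log A)$ iterations suffice; see Section 5. It is natural to expect the same in general. The next theorem shows that this is false.

**Theorem 1.2.** *For every sufficiently large $A$ there are $m\ge1$ and a step function $f$ such that every run satisfies*
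$$\|R^nf\|>2\sigma_m(f)+\frac{\|f\|}{A}\qquad\text{for all}\quad n\le m\exp\big(c(\log\log A)^2\big).$$

The factor in Theorem 1.1 is $A^{o(1)}$ and does not depend on $m$. For this reason polynomial rates are attained with no logarithmic loss.

**Theorem 1.3.** *For each $s>0$ there is $C_s$ such that, for all $f\in L^2(\mathbb R)$ and $n\ge0$,*
$$\|R^nf\|\le C_s(n+1)^{-s}\max_{0\le m\le n}(m+1)^s\sigma_m(f).$$
*In particular, $\|R^nf\|=O(n^{-s})$ if and only if $\sigma_n(f)=O(n^{-s})$.*

Thus the rate is $n^{-1/2}$ on the convex hull of the dictionary, and $n^{-1}$ for compactly supported functions of bounded variation. Our last theorem addresses the statistical question of [13].

**Theorem 1.4.** *Let $f=f_0+e$ with $f_0,e\in L^2(\mathbb R)$ and $\|e\|_*\le\tau$, where $\tau>0$. Stop at the first $\hat n$ with $\lambda_{\hat n}\le3\tau$, and put $\hat f=f-R^{\hat n}f$.*

1. *If $s>0$ and $\sigma_m(f_0)\le V(m+1)^{-s}$ for all $m\ge0$, then $\|\hat f-f_0\|^2\le C_sV^{2/(2s+1)}\tau^{4s/(2s+1)}$.*
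2. *If $f_0\in\Sigma_m$ and $\|f_0\|\le A\tau$ with $A\ge16$, then $\|\hat f-f_0\|^2\le m\tau^2\exp(C(\log\log A)^2)$.*
3. *If $f_0$ is constant on each of $(x-\ell,x)$ and $(x,x+\ell)$, jumps by $\Delta$ at $x$, and $\ell>64\tau^2/\Delta^2$, then $\hat f$ has a break in $(x-\ell,x+\ell)$.*

Part 3 is the usual consequence of a multiscale bound on the residual, as in [7]. The new content is in parts 1 and 2.

## 2 Preliminaries

### 2.1 The Rectangular Dictionary and the Matching Pursuit

The map $I\mapsto\phi_I$ is continuous, and $\phi_I\to0$ weakly when $I$ leaves every compact set of intervals. Hence the maximum defining $\|f\|_*$ is attained. We call an interval attaining it a *maximizer*. Each step satisfies
$$\|R^{k+1}f\|^2=\|R^kf\|^2-\lambda_k^2.\tag{1}$$
The levels $\lambda_k$ need not decrease. We say that $f$ *lasts $n$ steps at level $\lambda$* if every run has $\lambda_k\ge\lambda$ for $0\le k<n$.

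The *cells* of a finite set $X\subset\mathbb R$ are the intervals between consecutive points. Let $S(X)$ be the span of their indicators. Every $g\in\Sigma_m$ lies in some $S(X)$ with $|X|\le2m$. Expanding over cells gives
$$|\langle u,g\rangle|\le\sqrt{2m}\,\|u\|_*\|g\|,\qquad\|g\|\le\sqrt{2m}\,\|g\|_*.\tag{2}$$

Write $I\vee J$ for the convex hull of $I\cup J$, and put
$$d(I,J)=\log_2\frac{|I\vee J|^2}{|I||J|}.$$
This is a metric, because $|I\vee K|\le|I\vee J|+|J\vee K|-|J|\le|I\vee J||J\vee K|/|J|$. If $d(I,J)\le R$, then $|I\vee J|\le2^R\min(|I|,|J|)$. So at most $2\cdot4^R$ nonoverlapping intervals lie within distance $R$ of a given interval.

### 2.2 Useful Lemmas

The first lemma is a stable form of the endpoint property of [13], which corresponds to $\tau=0$.

**Lemma 2.1.** *Let $f=g+e$ with $g\in S(X)$, $\|e\|_*\le\tau$ and $\lambda=\|f\|_*>8\tau$. Each endpoint of a maximizer $I$ is within $4(\tau/\lambda)^{2/3}|I|$ of $X$.*

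*Proof.* Let $I=[a,b]$, and assume $\int_If>0$. Put $s=\min(|I|,\operatorname{dist}(b,X))$. Since $g$ is constant on $(b-s,b+s)$, comparison with $[a,b\pm s]$ gives
$$2\tau\sqrt s\ge\int_{b-s}^bf-\int_b^{b+s}f\ge\lambda\Big(2\sqrt{|I|}-\sqrt{|I|+s}-\sqrt{|I|-s}\Big)\ge\frac{\lambda s^2}{4|I|^{3/2}}.$$
Hence $s\le4(\tau/\lambda)^{2/3}|I|<|I|$. The endpoint $a$ is treated in the same way. ∎

The next lemma localizes (1). Using slowly varying exponential weights for this purpose is the idea of Combes and Thomas [4].

**Lemma 2.2.** *There is an absolute $\alpha\in(0,1/4]$ with the following property. Let $w$ be a positive function on intervals with $w(I)\le2^{\alpha d(I,J)}w(J)$ for all $I,J$. Let $f=g+e$ with $g\in S(X)$, and suppose $\lambda_k\ge8\|e\|_*$ for $k<n$. Then*
$$\sum_{k<n}w(I_k)\lambda_k^2\le6\lambda_0^2\sum_{J\text{ cell of }X}w(J).$$

*Proof.* Let $\psi_Q$ be the orthonormal Haar basis, indexed by dyadic intervals, and define
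$$\langle u,v\rangle_w=\sum_Qw(Q)\langle u,\psi_Q\rangle\langle v,\psi_Q\rangle.$$
The coefficient $\langle\phi_I,\psi_Q\rangle$ vanishes unless $Q$ has an endpoint of $I$ in its interior. There are at most two such $Q$ of each length. If $\ell=|\log_2(|I|/|Q|)|$, the coefficient has modulus at most $2^{-\ell/2}$, and $d(I,Q)\le\ell+2$. Therefore
$$\sum_Q2^{d(I,Q)/4}|\langle\phi_I,\psi_Q\rangle|\le C.$$
We also have $|w(Q)-w(I)|\le4\alpha2^{d(I,Q)/4}w(I)$ and $|\langle u,\psi_Q\rangle|\le\sqrt2\|u\|_*$. For small $\alpha$ it follows that
$$\big|\langle u,\phi_I\rangle_w-w(I)\langle u,\phi_I\rangle\big|\le\tfrac1{20}w(I)\|u\|_*.\tag{3}$$

Put $h_k=R^kf-e$ and $\gamma=\langle R^kf,\phi_{I_k}\rangle$. Then $\|h_k\|_*\le\frac98\lambda_k$ and $\gamma\langle h_k,\phi_{I_k}\rangle\ge\frac78\lambda_k^2$. Expanding the square and using (3) twice, we get
$$\|h_{k+1}\|_w^2=\|h_k-\gamma\phi_{I_k}\|_w^2\le\|h_k\|_w^2-\tfrac12w(I_k)\lambda_k^2.$$
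Finally, summing over the cells of $X$,
$$\|h_0\|_w^2=\sum_J\langle g,\phi_J\rangle\langle g,\phi_J\rangle_w\le2\|g\|_*^2\sum_Jw(J)\le3\lambda_0^2\sum_Jw(J).$$
The lemma follows by telescoping. ∎

Say that step $k$ is *attached* to a finite set $Y$ if $d(I_k,J)\le6$ for some interval $J$ with both endpoints in $Y$. Put $\beta=\alpha/(2+\alpha)$.

**Lemma 2.3.** *Let $f=g+e$ with $g\in S(X)$. Let $n\ge|X|$, let $T\ge1$ be an integer, and suppose $\lambda_k>2^{-T}\lambda_0\ge8\|e\|_*$ for $k<n$. For every finite set $Y$, at most*
$$C_0Tn\,(|Y|/n)^\beta$$
*of the first $n$ steps are attached to $Y$. Here $C_0\ge1$ is absolute.*

*Proof.* We may assume $2\le|Y|\le n$. We first show that the intervals with endpoints in $Y$ occupy only $O(|Y|)$ places in the metric $d$. This is a one-dimensional form of the pair decomposition of Callahan and Kosaraju [3].

To each such interval $J$ assign a dyadic $Q$ that contains its left endpoint and has $|J|\le|Q|<2|J|$. Then $d(J,Q)<3$. Let $\mathcal Q$ be the set of assigned intervals. For $Q\in\mathcal Q$, the cells $J'$ of $Y$ with $|J'|\le|Q|$ and $J'\subset Q\cup(Q+|Q|)$ satisfy $\sum|J'|/|Q|>1/2$. For a fixed cell $J'$, the sum of $|J'|/|Q|$ over all such $Q$ is at most $4$. Thus $|\mathcal Q|\le8|Y|$.

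Take $w=2^{-\alpha d(\cdot,\mathcal Q)}$. Let $X'$ consist of $X$ and the endpoints of $I_0,\dots,I_{n-1}$, so that $|X'|\le3n$. Cut the run at the first times when $\lambda_k\le2^{-j}\lambda_0$, for $j=1,\dots,T-1$. On each piece every level exceeds half the initial one. Lemma 2.2, applied with $X'$ on each piece, gives
$$\sum_{k<n}w(I_k)\le24T\sum_{J\text{ cell of }X'}w(J)\le24T\big(16|Y|4^R+3n2^{-\alpha R}\big)$$
for every $R\ge0$. Choose $2^{(2+\alpha)R}=n/|Y|$, and note that attached steps have $w(I_k)\ge2^{-9\alpha}$. ∎

The last two lemmas serve for the lower bound. Suppose $r$ has mean $\mu>0$ on $I$, and move an endpoint of $I$. The *loss* of the move is the integral of $r-\mu/2$ over the piece removed, or of $\mu/2-r$ over the piece added. For a negative mean we apply this definition to $-r$.

**Lemma 2.4.** *If $I$ is a maximizer, no move has negative loss. Conversely, let $J\ne I$ be obtained by moving each endpoint by at most $|I|/3$. If each move, of size $s>0$, loses more than $\mu s^2/|I|$, then $\langle r,\phi_J\rangle<\langle r,\phi_I\rangle$.*

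*Proof.* The integral $\int_Jr$ equals $\mu(|I|+|J|)/2$ minus the losses. For moves of sizes $s_1,s_2$,
$$0\le\frac{|I|+|J|}2-\sqrt{|I||J|}\le\frac{s_1^2+s_2^2}{|I|}.$$
Both assertions follow on comparing $\int_Jr$ with $\mu\sqrt{|I||J|}$. ∎

**Lemma 2.5.** *Let $\Omega_j$ be finitely many disjoint closed intervals. Assume that*
$$\sum_{j:\ \Omega_j\cap J\ne\emptyset}|\Omega_j|^{1/2}\le\tfrac12|J|^{1/2}$$
*whenever an interval $J$ meets at least two of them. Let $r$ be supported in an interval of length $\ell$, with $|r|\le\kappa$ outside $\bigcup\Omega_j$, and let $\lambda>2\kappa\sqrt\ell$. If each $r\mathbf 1_{\Omega_j}$ lasts $n_j\ge0$ steps at level $\lambda$, then $r$ lasts $\sum n_j$ steps at level $\lambda$.*

*Proof.* Note that $\|r\mathbf 1_{\Omega_j}\|_*\le\|r\|_*$. Suppose $\|r\|_*\ge\lambda$ and let $J$ be a maximizer. Then $|J|\le\ell$, so the mean on $J$ has modulus greater than $2\kappa$.

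If $J$ met two of the $\Omega_j$, we would have $\|r\|_*\le\frac12\|r\|_*+\kappa\sqrt\ell$, which is false. Nor can $J$ have an end piece outside $\bigcup\Omega_j$, since removing it would have negative loss. So $J$ lies in one $\Omega_j$ and is a maximizer for $r\mathbf 1_{\Omega_j}$.

The run therefore interleaves runs on the restrictions. Before $\sum n_j$ steps have been made, some restriction has made fewer than $n_j$, which keeps the level at least $\lambda$. ∎

## 3 Proofs of Main Results

### 3.1 Proof of Theorem 1.1

The main step shows that a fixed fraction of the logarithm of the signal-to-noise ratio can be removed at polylogarithmic cost per break.

**Proposition 3.1.** *There is an absolute $C_1\ge4$ with the following property. Let $T\ge2$ be an integer, and let $f=g+e$ with $g\in S(X)$, $|X|\le K$ and $\|e\|_*\le2^{-C_1T}\lambda_0$. If $\lambda_k>2^{-T}\lambda_0$ for all $k<n$, then $n\le KT^{C_1}$.*

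*Proof.* Assume $n\ge K$, and consider only the first $n$ steps. We construct a small set to which all of them are attached, and then apply Lemma 2.3.

*Far steps.* Put $D=\lceil(2T+3)/\alpha\rceil$. Call step $k$ *near* if $I_k$ is within $d$-distance $D$ of a cell of $X$, and *far* otherwise. Apply Lemma 2.2 with $w(I)=\min_J2^{\alpha d(I,J)}$, the minimum being over the cells of $X$. It gives $\sum_kw(I_k)\le6\cdot4^TK$. Hence at most $K$ steps are far.

*Large steps.* Call a near step $k$ *large* if some near step $l$ satisfies $|I_l|\le2^{-D}|I_k|$ and $\operatorname{dist}(I_l,I_k)\le|I_k|$. Let $Y$ consist of $X$ and all points $x'+2^i|J'|$, where $J'$ is a cell of $X$, $x'$ is an endpoint of $J'$, and $i$ is an integer with $|i|\le D+1$. Then $|Y|\le CKT$. We claim that every large step is attached to $Y$.

Since $l$ is near, some $x\in X$ is within $2|I_k|$ of $I_k$. Since $k$ is near, some cell $J$ has $d(I_k,J)\le D$. Go through the cells from $x$ to $J$, including $J$. They all have length at most $2^{D+1}|I_k|$. Let $J'$ be the first with length at least $2^{-D}|I_k|$, which exists because $J$ qualifies. Let $x'$ be its endpoint closer to $x$.

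- If $|x-x'|\le|I_k|$, choose $i$ with $|I_k|\le2^i|J'|<2|I_k|$ and take the interval $[x',x'+2^i|J'|]$.
- Otherwise some $x''\in X$ between $x$ and $x'$ has $|I_k|\le|x-x''|\le2|I_k|$. Take the interval between $x$ and $x''$.

In both cases the interval has length at least $|I_k|$, and its hull with $I_k$ has length at most $6|I_k|$. This proves the claim. By Lemma 2.3, the number $n'$ of large steps satisfies
$$n'\le CTn(KT/n)^\beta.\tag{4}$$

*Anchors.* Put $\epsilon=4\cdot2^{-2(C_1-1)T/3}$ and $B=\lceil4(C_0T)^{1/\beta}\rceil$. If $C_1$ is large enough, then $\epsilon2^DB\le1/4$ for all $T\ge2$.

Form a forest whose roots are the points of $X$ and whose other vertices are the $2n$ endpoints of the $I_k$, counted with multiplicity. As parent of an endpoint of $I_k$ choose a root or an endpoint of an earlier interval within distance $\epsilon|I_k|$. Lemma 2.1 provides one.

Some residue class of depths modulo $B$ contains at most $2n/B$ non-root vertices. Let the set $U$ of *anchors* consist of these vertices, the roots, and the endpoints of far or large steps. Then
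$$|U|\le3K+2n'+2n/B.\tag{5}$$

Let $y_0$ be an endpoint of a near step $l$. Follow its ancestors $y_0,y_1,\dots$ to the first anchor, which takes fewer than $B$ moves. We show inductively that each move has length at most $|I_l|/(4B)$. If the earlier moves do, then $|y_j-y_0|\le|I_l|/4$. If $y_j$ is not an anchor, it belongs to a step $k$ that is near and not large. This forces $|I_k|<2^D|I_l|$, so
$$|y_{j+1}-y_j|\le\epsilon2^D|I_l|\le|I_l|/(4B).$$

Thus both endpoints of $I_l$ are within $|I_l|/4$ of $U$, and step $l$ is attached to $U$. Far steps are attached to $U$ by definition. Lemma 2.3 now gives $|U|\ge n(C_0T)^{-1/\beta}$. Together with (4) and (5), this yields
$$\tfrac12(C_0T)^{-1/\beta}\le3K/n+CT(KT/n)^\beta.$$
Hence $n\le KT^C$ with $C$ independent of $C_1$. It remains to take $C_1\ge C$. ∎

Put $C_2=4^{C_1}$ and $\Lambda(A)=\exp(C(\log\log A)^2)$, with $C$ sufficiently large.

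**Proposition 3.2.** *Let $f=g+e$ with $g\in\Sigma_m$, $\|e\|_*\le\tau$ and $\|f\|_*\le A\tau$, where $A\ge16$. Then $\lambda_n\le C_2\tau$ for some $n\le m\Lambda(A)$.*

*Proof.* While $E=\log_2(\lambda_k/\tau)$ exceeds $2C_1$, apply Proposition 3.1 to the current residual with $T=\lfloor E/C_1\rfloor$. If there are at most $K$ breaks so far, then within $KT^{C_1}$ steps $E$ is multiplied by at most $1-1/(2C_1)$. The number of breaks becomes at most $3K(\log_2A)^{C_1}$. We start with $K=2m$, and there are $O(\log\log A)$ stages. ∎

We now prove the theorem. Assume $f\ne0$, and put $\eta=\sigma_m(f)+\|f\|/(2A)$ and $\tau=\eta/\sqrt m$. We must reach $\|R^nf\|\le2\eta$.

Choose an element of $\Sigma_m$ within $\eta$ of $f$, and run the pursuit on the difference. By (1), fewer than $m$ steps produce a decomposition
$$f=g+e,\qquad g\in\Sigma_{2m},\qquad\|e\|\le\eta,\qquad\|e\|_*\le\tau.$$

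Now consider the given run on $f$, and write $h_k=R^kf-e\in\Sigma_{k+2m}$. By (1), some $k<m$ has $\lambda_k\le\|f\|/\sqrt m\le2A\tau$. Proposition 3.2 then gives $n_1\le4m\Lambda(2A)$ with $\lambda_{n_1}\le C_2\tau$. By (2),
$$\|R^{n_1}f\|^2\le C\Lambda(2A)\eta^2.$$

As long as $\|R^kf\|>2\eta$, we have $\|h_k\|\le\frac32\|R^kf\|$ and $\langle R^kf,h_k\rangle\ge\frac12\|R^kf\|^2$. So (2) gives $\lambda_k^2\ge\|R^kf\|^2/(18(k+2m))$. If $n\ge n_1$ and $\|R^nf\|>2\eta$, then (1) implies
$$4\eta^2<C\Lambda(2A)\eta^2\Big(\frac{n_1+2m}{n+2m}\Big)^{1/18}.$$
This forces $n\le Cm\Lambda(2A)^{19}$, and the theorem follows. ∎

### 3.2 Proof of Theorem 1.2

If a short cell at the end of a window has exactly half the window's mean, a tiny perturbation decides where the window cuts that cell. We build a signal in which this happens periodically. The perturbation then directs the algorithm to carve many small copies of a prescribed signal, and each copy must later be processed. Since the prescribed signal may be of the same kind, the construction can be iterated.

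Let $\Omega=[0.99,1]$. A step function $f=g+\xi$, with $g$ and $\xi$ supported in $\Omega$, is an *$(M,n,Z,\delta)$-seed* if the following hold for some $\eta\in[\delta,1]$ and some partition of $\Omega$ into at most $M$ cells of length at least $\delta$.

- **(S1)** The function $g$ is constant on each cell, $\xi$ vanishes outside the last cell, $|f|\le1$, $|\xi|\le1$ and $\|\xi\|\le\eta$.
- **(S2)** $0\le\int_0^x\xi\le\int_0^1\xi\le\eta\sqrt\delta$ for all $x\in[0,1]$.
- **(S3)** The function $f+\zeta$ lasts $n$ steps at level $Z\eta$ whenever $\zeta$ is supported in $\Omega$ and $|\zeta|\le\delta$.

**Proposition 3.3.** *There are absolute $c_0,C_3>0$ with the following property. Let $M,P\ge3$ be odd, $q=c_0/M$ and $\rho=q^{3M}$. If an $(M-1,n,Z,\delta)$-seed exists with $n,Z\ge1$ and $\delta\le\rho^{4P}$, then a $(C_3M,Pn,\rho^PZ,\delta^{11})$-seed exists.*

*Proof.* All implied constants are absolute and independent of $c_0$, which is taken sufficiently small. Put
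$$\theta=q^3,\qquad L=PM,\qquad\epsilon=\delta^{10}\rho^{-P}.$$
Note that $\theta^L=\rho^P\ge\delta^{1/4}$.

**Step 1: the copies.** Subdivide $[\rho,0.99]$ equally so that $[\rho,1]$ has exactly $M$ cells, numbered $l=0,\dots,M-1$. Add a constant to $\xi$ on each cell to obtain a function $\chi$ with integral $(-1)^l2\eta\sqrt\delta$ on cell $l$. Since $M-1$ is even, (S2) shows that each added constant has sign $(-1)^l$ and modulus at least $\eta\sqrt\delta$. It also shows that on each cell a primitive of $\chi$ stays between its two end values. Moreover $\|\chi\|\le3\eta\sqrt M$ and $|\chi|\le3\delta^{-1/2}$.

The maps $y\mapsto x=\delta^{10}(\rho^{-j}y-\rho)$, for $j\ge0$, send $[\rho,1]$ to consecutive intervals starting at $0$. For $i=jM+l$, let $a_i=[x_i,x_{i+1}]$ be the $j$th image of cell $l$. Then $x_L\le\rho\epsilon$. On the first $P$ images define
$$F(x)=\delta(-\rho)^jf(y),\qquad\xi'(x)=\delta(-\rho)^j\chi(y),$$
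and let both functions vanish elsewhere. Our aim is to make $F$ appear as a residual.

For every $i\ge0$ let $v_i$ be the constant value of $\delta(-\rho)^j(f-\chi)$ on cell $l$. Then $F=v_i+\xi'$ on $a_i$ for $i<L$, and
$$v_{i+M}=-\rho v_i,\qquad|v_i|\le\theta^{i+1},\qquad|F|,|\xi'|\le\theta^{L+1},\qquad\|\xi'\|\le5\sqrt M\delta^6\eta.\tag{6}$$

The primitive $\int_0^x\xi'$ stays in $[0,2\eta\delta^{23/2}]$. At $x_0,\dots,x_L$ it takes the two extreme values alternately, ending with the larger. For $i<L$ we have
$$
\begin{aligned}
(-1)^i\int_t^{x_{i+1}}\xi'&\ge\delta^{5/2}\theta^i(x_{i+1}-t)&&(t\in a_i),\\
(-1)^i\int_{x_{i+1}}^t\xi'&\le0&&(t\ge x_{i+1}).
\end{aligned}\tag{7}
$$

**Step 2: the blocks.** We now list the terms that the algorithm is to subtract. Put
$$b_i=(-\theta)^i,\quad A_i=(1+\delta^3)b_i,\quad B_i=b_i-b_{i+1},\quad G_i=A_i+3B_{i+1}+\tfrac12(v_i-v_{i+1}).$$
Each of $A_i,B_i,G_i$ equals $b_i(1+O(\theta))$ and is multiplied by $-\rho$ when $i$ increases by $M$. *Block $i$* consists of the following six terms, in order:
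$$
\begin{gathered}
2A_i\mathbf 1_{[-2013,x_{i+1}]},\qquad B_i\mathbf 1_{[-183,\epsilon]},\qquad6B_i\mathbf 1_{[-3,x_i]},\\
-\tfrac1{10}B_i\mathbf 1_{[-2013,-3]},\qquad-2G_i\mathbf 1_{[-1,x_{i+1}]},\qquad G_i\mathbf 1_{[-3,-1]}.
\end{gathered}
$$
Let $D_1,\dots,D_4$ be the cells of $\{-2013,-183,-3,-1,0\}$, from left to right. On the negative axis, the later terms of a block have total integral zero over the window of any given term of that block. For the first term this is $(183+18-201)B_i-2G_i+2G_i=0$. For the second it is $(18-18)B_i-2G_i+2G_i=0$. The other cases are immediate.

On $[0,\epsilon]$ our signal will be $1+\xi'$. Since $2A_i-2G_i+6B_{i+1}=v_{i+1}-v_i$, subtracting the first $i\le L$ blocks leaves
$$F+c_i\ \text{ on }[0,x_i],\qquad b_i+\xi'\ \text{ on }[x_i,\epsilon],\qquad\text{where }c_i=b_i+6B_i-v_i.\tag{8}$$

**Step 3: balancing the blocks.** The residual must have integral zero on the window just used. To arrange this, we cancel the integrals of the later blocks by narrow spikes.

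Fix $\nu$, let $z$ be the midpoint of $D_\nu$, and let $W_i$ be the integral of the sum of block $i$ over $D_\nu$. Then $W_i=b_i(W+O(\theta))$, with $W=3477,522,20,7$ for $\nu=1,2,3,4$. For $k=3i+l$ with $l\in\{0,1,2\}$, define the spike $u_k\mathbf 1_{K_k}$ by
$$u_k=-\frac{W_{i+1}(-q)^l}{q^5(1-q+q^2)},\qquad K_k=z+(-1)^kq^5[-t_k,1-t_k].$$
The numbers $t_k\in[0,q]$ will have period $3M$. Observe that
$$u_k=Wq^{-2}(-q)^k(1+O(q)),\qquad u_{k+1}/u_k=-q+O(q^4).$$

Between blocks $i$ and $i+1$ insert the twelve spikes with $k=3i,3i+1,3i+2$, ordered first by $k$ and then by $\nu$. The three in $D_\nu$ have total integral $-W_{i+1}$. So the sum of all terms after any block has integral zero on every $D_\nu$.

We also need the sum of all terms after a spike to have mean zero on that spike. The overlap $q^{-5}|K_k\cap K_j|$ is $t_k+t_j$ if $j-k$ is odd, and $1-|t_k-t_j|$ if it is even. The later blocks contribute $O(\theta^{i+1})=O(q^2|u_{k+1}|)$ to the mean. After division by $u_{k+1}$, the condition therefore reads
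$$t_k+t_{k+1}=q+\Psi_k(t),$$
where $\Psi_k$ is continuous in $t$, is $O(q^2)$, and has period $3M$ in $k$. Since $3M$ is odd, it suffices to solve
$$t_k=\frac q2+\frac12\sum_{j=0}^{3M-1}(-1)^j\Psi_{k+j}(t).$$
As $Mq=c_0$ is small, the right side maps $[0,q]^{3M}$ into itself. Brouwer's theorem gives a solution. The intervals $K_k$ then have period $6M$.

**Step 4: the new signal.** Discard all terms after block $L-1$. On the negative axis, replace their sum by the following function $H$.

- On each $[z-q^5,z+q^5]$ it equals the discarded sum.
- On $[-q,0]$ it equals $c_L$.
- On each $[z+q^5,z+2q^5]$ it is the constant that makes $\int_{D_\nu}H=0$.
- Elsewhere it vanishes.

Then $H=O(q^{-2}\theta^{L-1})$, and the replacement preserves all the zero integrals above.

Let $f'$ be the sum of $H$ and the retained terms on $[-2013,0]$, and let $f'=1+\xi'$ on $[0,\epsilon]$. Finally, round the breaks of the spikes and of $H$ inside the intervals $V_\nu=[z-2q^5,z+3q^5]$ to the nearest multiples of $\delta^{10}$. Then $f'-\xi'$ is a step function with $O(M)$ cells, each of length at least $\delta^{10}$, and the last cell is $[0,\epsilon]$. The number of cells does not grow with $P$.

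Let $\tilde r_k$ be $f'$ minus the first $k$ listed terms. There are at most $18L$ terms. Write $\Pi_k$ for the orthogonal projection onto the indicator of the window of term $k$. The integral of $\tilde r_{k+1}$ over this window is $O(q^{-2}\epsilon)$, since only the rounding and the interval $[0,\epsilon]$ contribute.

Let $\zeta$ be supported in $[-2013,\epsilon]$ with $|\zeta|\le\delta^{10}$. Define $r_0=f'+\zeta$ and $r_{k+1}=r_k-\Pi_kr_k$. The errors $e_k=r_k-\tilde r_k$ satisfy
$$e_{k+1}=e_k-\Pi_ke_k-\Pi_k\tilde r_{k+1}.$$
Every window has length at least $q^5/2$, so $\|e_k\|\le CLq^{-9/2}\epsilon$. Summing the increments in the supremum norm gives
$$\|e_k\|_\infty\le CL^2q^{-7}\epsilon\le\delta^9.\tag{9}$$
In particular, each mean subtracted differs from the listed coefficient by at most $2\delta^9$.

**Step 5: the algorithm follows the list.** We show that the window of term $k$ is the unique maximizer for $r_k$.

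Consider first a spike of height $u$ on $I$. The residual consists of:

- this spike;
- at most three distant spikes of the same width up to rounding, with heights at most $0.4|u|$ in modulus;
- a remainder with supremum $O(q|u|)$ and norm $O(\sqrt q\,|u||I|^{1/2})$.

The last bound holds because the later spikes and $H$ are $O(q|u|)$ on the $V_\nu$, and everything else is $O(q^3|u|)$.

An interval meeting two of the main spikes has length at least $1$ and cannot be a maximizer. Hence a maximizer $J$ has correlation of the sign of $u$, and $\langle\phi_I,\phi_J\rangle\ge1-O(\sqrt q)$. Its endpoints are thus within $O(\sqrt q)|I|$ of those of $I$. A move of size $s$ in this range loses at least $|u|s/4$. Lemma 2.4 gives $J=I$.

Next consider block $i$. The table shows the residual before each of its terms, in units of $b_i/10$, together with the mean on the intended window. By (6), (8) and (9), the entries are correct up to $O(\theta)$ outside the $V_\nu$. The total error in $L^2$ is $O(\sqrt q)$.

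| Term | $D_1$ | $D_2$ | $D_3$ | $[-1,x_i]$ | $a_i$ | $[x_{i+1},\epsilon]$ | Mean | Score | Other scores at most |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 19 | 29 | 100 | 70 | 10 | 10 | 20 | 805200 | 802802 |
| 2 | −1 | 9 | 80 | 50 | −10 | 10 | 10 | 18300 | 17409 |
| 3 | −1 | −1 | 70 | 40 | −20 | 0 | 60 | 10800 | 9800 |
| 4 | −1 | −1 | 10 | −20 | −20 | 0 | −1 | 2010 | 2008 |
| 5 | 0 | 0 | 10 | −20 | −20 | 0 | −20 | 400 | 200 |
| 6 | 0 | 0 | 10 | 0 | 0 | 0 | 10 | 200 | 134 |

The last two columns refer to the fixed step function with the first four values on $D_1,\dots,D_4$, whose lengths are $1830,180,2,1$. A score is a squared integral divided by length. We give it for the negative part of the intended window, and bound it for the other nine unions of consecutive cells.

By Lemma 2.1 with $\tau=0$, each of these six functions has a unique maximizer. By compactness, for any fixed $\kappa>0$ and all small $q$, every maximizer for $r_k$ has the intended sign and has endpoints within $\kappa$ of the intended ones. It remains to check the losses in Lemma 2.4 for moves of size $s\le\kappa$, with $\kappa$ a small absolute constant. Such moves do not reach the $V_\nu$.

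Near each endpoint, the ratio of the tabulated value to the mean exceeds $1/2$ inside the window and is below $1/2$ outside, by a fixed margin. The loss is then at least $c|b_i|s$, which suffices. There are two exceptions.

- For term 2 the cell $a_i$ has the wrong sign. A move reaching it has size at least $(1-\rho)\epsilon$, while $|a_i|\le\rho\epsilon$. The loss is still at least $c|b_i|s$.
- For term 1 the residual on $[x_i,\epsilon]$ is $b_i+\xi'+O(\delta^9)$, and half the mean is $(1+\delta^3)b_i+O(\delta^9)$. By (7), moving $x_{i+1}$ in either direction within $[x_i,\epsilon]$ loses at least $\delta^3|b_i|s/2$. Beyond that interval the loss grows at rate at least $|b_i|/2$. So the loss is at least $\delta^3|b_i|s/2$ if $s\le2\epsilon$, and at least $|b_i|s/4$ otherwise. Both bounds exceed $|b_i|s^2$, which suffices.

Thus every run on $f'+\zeta$ follows the list.

**Step 6: the copies are processed.** Put
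$$\lambda'=\delta^6\rho^{P/2}Z\eta.$$
Since $\delta\le Z\eta\le\|f\|_*\le1$, we have $\delta^8\le\lambda'\le\delta^6$. All listed steps have level above $\lambda'$. After them the residual is
$$H+c_L\mathbf 1_{[0,x_L]}+b_L\mathbf 1_{[x_L,\epsilon]}+F+O(\delta^9).$$
We claim that it lasts $Pn$ steps at level $\lambda'$. By Lemma 2.5 for $V_1,\dots,V_4$ and $[-q,\epsilon]$, it suffices to prove this for its restriction to $[-q,\epsilon]$.

On that restriction the algorithm selects first $[-q,x_L]$ and then $[x_L,\epsilon]$. Indeed $c_L=b_L(7+O(\theta))$ and $|F|\le\delta$. So each time the residual is a rectangle $u\mathbf 1_I$ plus a remainder with supremum at most $|u|/6$ and norm $O(\sqrt q\,|u||I|^{1/2})$, and the argument for spikes applies. Both steps have level above $\lambda'$. Their means are $c_L+O(\delta^9)$ and $b_L+O(\delta^9)$, so they leave $F+O(\delta^9)$.

Let $\Omega_j$ be the $j$th image of $\Omega$, for $j<P$. It has length $\delta^{10}\rho^{-j}/100$. An interval meeting $\Omega_j$ and an earlier image has length at least $(0.99-\rho)\delta^{10}\rho^{-j}$. Hence the separation hypothesis of Lemma 2.5 holds.

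On $\Omega_j$ the residual is a rescaled copy of $f$, with a perturbation of size $O(\delta^8\rho^{-P})\le\delta$. By (S3) it lasts $n$ steps at level $\delta^6\rho^{j/2}Z\eta\ge\lambda'$. Lemma 2.5 proves the claim.

Finally, map $[-2013,\epsilon]$ increasingly and affinely onto $\Omega$, and multiply $f'$ and $\xi'$ by $q^3$. Lengths shrink by a factor $\varkappa$ that is bounded below by an absolute constant. Take
$$\eta'=5q^3\sqrt{\varkappa M}\,\delta^6\eta\in[\delta^{11},1].$$
The cells now have length at least $\delta^{11}$. Property (S1) follows from (6) and $f'=O(q^{-2})$. Property (S2) follows from Step 1, since $2q^3\varkappa\eta\delta^{23/2}\le\eta'\delta^{11/2}$. Property (S3) holds for perturbations up to $q^3\delta^{10}\ge\delta^{11}$, at a level whose ratio to $\eta'$ is $Z\rho^{P/2}/(5\sqrt M)\ge\rho^PZ$. ∎

To prove Theorem 1.2, fix a large integer $p$ and take $P=2^p+1$. For small $\delta_0$, the function $\mathbf 1_\Omega$ is a $(1,1,1/(20\delta_0),\delta_0)$-seed, with $\xi=0$ and $\eta=\delta_0$. Apply Proposition 3.3 to it $p$ times.

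The values of $M$ that occur are at most $C^p$. So all the values of $\rho^P$ are at least $\varrho=\exp(-C_4^p)$, for a large absolute $C_4$. The choice $\delta_0=\varrho^{p+4}$ ensures $\delta\le\rho^{4P}$ and $Z\ge4$ throughout.

We obtain an $(m,P^p,4,\delta_p)$-seed $f$, with $m\le C^p$ and $\delta_p=\delta_0^{11^p}$. For every $A\ge1/\delta_p$ and $n\le2^{p^2}$,
$$\|R^nf\|\ge\lambda_n\ge4\eta>2\sigma_m(f)+\|f\|/A.$$
Since $\log\log(1/\delta_p)\le Cp$, for a given large $A$ we may take $p=\lfloor c\log\log A\rfloor$. Then $2^{p^2}\ge m\,2^{p^2/2}$, which proves the theorem. ∎

**Remark 3.4.** The signal can be taken to be a sampled one, as in [13]. As long as the levels stay positive, runs on a convergent sequence of signals have a subsequence converging to a run on the limit. So the finitely many strict inequalities of Theorem 1.2 persist under small perturbations in $L^2$. We may therefore make the breaks rational, and then dilate and translate.

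### 3.3 Proof of Theorem 1.3

Fix $n$ and let $V$ be the maximum in the statement. Since $f-R^kf\in\Sigma_k$, we have $\sigma_{2k}(R^kf)\le\sigma_k(f)$. Theorem 1.1, applied to $R^kf$, gives an integer $B=A^{o(1)}\ge2$ such that
$$\|R^{Bk}f\|\le2\sigma_k(f)+\|R^kf\|/A\qquad(k\ge1).$$
Choose $A$, depending on $s$, so that $B^s\le A/2$. The numbers $y_j=B^{js}\|R^{B^j}f\|$ satisfy $y_0\le V$, and $y_{j+1}\le2B^sV+y_j/2$ when $B^j\le n$. Hence $y_j\le4B^sV$ in this range. The theorem follows because $\|R^kf\|$ is nonincreasing. The converse implication is the inequality $\sigma_n(f)\le\|R^nf\|$. ∎

### 3.4 Proof of Theorem 1.4

The estimation error after $k$ steps is $h_k=R^kf-e$, up to sign. For $k<\hat n$,
$$\|h_{k+1}\|^2\le\|h_k\|^2-\lambda_k^2+2\tau\lambda_k\le\|h_k\|^2-3\tau^2.\tag{10}$$
It therefore suffices to bound the error at any time up to $\hat n$.

For part 1, if $V\le\tau$ then $\hat f=0$ and the claim is immediate. Otherwise put $m(t)=(V/t)^{2/(2s+1)}$. For $\tau\le t\le V$, approximate $f_0$ by $\lfloor m(t)\rfloor$ atoms with error at most $t\sqrt{m(t)}$, and run the pursuit on the difference. By (1) we obtain $g_t$, with at most $2m(t)$ atoms, such that
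$$\|f_0-g_t\|^2\le t^2m(t),\qquad\|f_0-g_t\|_*\le t,\qquad\|f-g_t\|_*\le2t.$$

Let $n(t)$ be the first time at which the run on $f$ has level at most $2C_2t$. Then $n(t)=0$ for $t\ge V$. For $\tau\le t<V$ and any $A>1$, Proposition 3.2 gives
$$n(t)\le n(At)+\big(n(At)+2m(t)\big)\Lambda(C_2A).$$
Choose $A$ with $1+\Lambda(C_2A)\le\frac12A^{2/(2s+1)}$. Then
$$\frac{n(t)}{m(t)}\le\frac12\,\frac{n(At)}{m(At)}+2\Lambda(C_2A),$$
so $n(\tau)\le C_sm(\tau)$. The function $h_{n(\tau)}-(f_0-g_\tau)$ has at most $C_sm(\tau)$ atoms, and its $\|\cdot\|_*$ norm is $O(\tau)$. By (2), $\|h_{n(\tau)}\|^2\le C_s\tau^2m(\tau)$. Since $n(\tau)\le\hat n$, this proves part 1.

For part 2, Proposition 3.2 shows that the first time $n$ with $\lambda_n\le C_2\tau$ is at most $m\Lambda(A+1)$. Apply (2) to $h_n\in\Sigma_{m+n}$.

For part 3, note that $\|\hat f-f_0\|_*\le4\tau$. If $\hat f$ were constant on $(x-\ell,x+\ell)$, comparing the integrals over the two halves would give $|\Delta|\ell\le8\tau\sqrt\ell$, a contradiction. ∎

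## 4 Computational Approach

Represent a sample of size $N\ge2$ by $f=\sum_{j=1}^Ny_j\mathbf 1_{[j-1/2,\,j+1/2]}$. By Lemma 2.1, every window chosen is a union of sampling cells. An iteration thus finds the consecutive stretch of residuals with the largest absolute sum divided by the square root of its length, and subtracts its mean. This is the procedure of [13]. With cumulative sums it takes $O(N^2)$ operations.

Suppose the errors are independent centered Gaussian variables with variance $\varsigma^2$. Then $\|e\|_*$ is the largest modulus among $N(N+1)/2$ Gaussian variables of that variance. A union bound shows that
$$\tau=\varsigma\sqrt{6\log N}$$
satisfies the hypothesis of Theorem 1.4 with probability at least $1-2/N$. The stopping rule uses neither the smoothness of the signal nor its number of breaks.

Under the assumptions of part 1, the bound on $n(\tau)$ and (10) also give $\hat n\le C_s(V/\tau)^{2/(2s+1)}$.

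## 5 Illustration

**An exact step function.** If $f\in\Sigma_m$, Lemma 2.1 keeps all residuals in one space $S(X)$ with at most $2m$ cells. Then $\lambda_k^2\ge\|R^kf\|^2/(2m)$, so $\lceil4m\log A\rceil$ iterations give relative error $1/A$.

The algorithm need not terminate. For $f=\mathbf 1_{[-4,4]}-\mathbf 1_{[-1,1]}$ it selects $[-4,4]$ and then $[-1,1]$, leaving $R^2f=f/4$. Thus the tolerance in Theorem 1.1 cannot be dropped even when $\sigma_m(f)=0$.

**A mean of bounded variation.** Let the true values be $\varphi(j/N)$, where the supremum and total variation of $\varphi$ are at most $1$. Splitting the variation into equal parts gives $\sigma_m(f_0)\le C\sqrt N/(m+1)$. With the Gaussian errors of Section 4, Theorem 1.4 yields
$$\frac1N\|\hat f-f_0\|^2\le C\Big(\frac{\varsigma^2\log N}{N}\Big)^{2/3}$$
with probability at least $1-2/N$. The minimax order for this class is $N^{-2/3}$ [6].

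## 6 Conclusions

With rectangular windows, the worst-case number of iterations per term of a best approximation is $\exp(\Theta((\log\log A)^2))$. The upper and lower bounds come from the same mechanism. There are about $\log\log A$ generations of artificial breaks, and each can multiply their number by a power of $\log A$. This cost disappears at the scale of polynomial rates, where the plain algorithm needs no refitting or pruning.

We have not optimized the constants. The perturbation in Theorem 1.2 is carefully designed, and we do not know whether the factor in Theorem 1.4(2) can be reduced for Gaussian noise. The corresponding questions for the full waveform dictionary, with modulations, are not settled here.
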